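# Spectral Ordering from Consensus Dynamics with Unknown Parameters: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Zhu, Schaub, Jadbabaie, and Segarra that underlies network inference from snapshots of different, unknown consensus dynamics. It states that, in the Laplacian eigenbasis, the diagonal entries of the sample covariance are ordered inversely to the Laplacian eigenvalues with high probability. We prove it from one Gaussian integral, one algebraic inequality, and Markov's inequality. If the filter responses are separated by $\tau$, the proof also lowers the sufficient sample size from at least $32\tau^{-4}\log(2N/\delta)$ to $2\tau^{-3}\log(N/\delta)$, where $N$ is the number of nodes and $\delta$ is the failure probability. Separately, we show that the cubic dependence is optimal and determine exactly when the conclusion holds without separation.

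## I. Introduction

The couplings in a networked system are often hidden, while the signals they shape can be measured. One way to infer the couplings is to extract eigenvectors from a sample covariance and then search for a sparse graph that fits them [3].

Zhu, Schaub, Jadbabaie, and Segarra [1], building on [2], follow this approach for snapshots of consensus dynamics. In their most general setting, each snapshot has its own unknown duration and diffusion rates, so the sample covariance may have no limit. They show that it nevertheless becomes diagonal in the Laplacian eigenbasis [1, Theorem 3], and that its diagonal reveals the order of the eigenvalues [1, Theorem 4]. We take the second statement as the main theorem, since it supplies the ordering constraint that distinguishes their OrderedSpecTemp algorithm. We prove both.

The only proof of the ordering theorem that we know is the one shared by [1] and [2]. It uses the theory of sub-exponential variables to confine every diagonal entry to an interval around its mean, and then makes the intervals disjoint. We instead bound the probability that two neighboring entries are swapped. The Laplace transform of their difference is explicit, and evaluating it at the separation $\tau$ gives the theorem.

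*Contributions:* (i) We give a short, self-contained proof of the ordering theorem with a smaller sample size. (ii) We show that the separation hypothesis, which [1] introduces inside its proof, cannot simply be omitted, and we find the exact condition that can replace it. (iii) We show that our bound has the optimal dependence on $\tau$. The proof in (i) uses nothing from (ii) or (iii).

*Paper outline:* Sections II and III describe the model and its assumptions. Section IV contains the proof and compares it with earlier work. Section V treats (ii) and (iii), and Section VI concludes.

*Notation:* Bold letters denote vectors and matrices. Logarithms are natural, $\Phi$ is the standard normal distribution function, and $u\simeq v$ means $u/v\to1$.

## II. Preliminaries

### A. Graphs and consensus filters

Let $\mathbf A$ be the adjacency matrix of a weighted, undirected graph on $N\ge2$ nodes. Its Laplacian is $\mathbf L=\operatorname{diag}(\mathbf{A1})-\mathbf A=\mathbf V\boldsymbol\Lambda\mathbf V^\top$, with $\mathbf V$ orthogonal. As in [1], the eigenvalues are distinct: $0=\lambda_1<\dots<\lambda_N$.

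A consensus step with diffusion rate $\alpha$ multiplies the state by $\mathbf I-\alpha\mathbf L$. Finitely many steps therefore act as a polynomial filter $h(\mathbf L)=\mathbf Vh(\boldsymbol\Lambda)\mathbf V^\top$.

### B. A Gaussian integral

If $z$ is standard normal and $u<1/2$, then

$$
\mathbb E\,e^{uz^2}=\frac1{\sqrt{2\pi}}\int_{\mathbb R}e^{-(1-2u)x^2/2}\,dx=(1-2u)^{-1/2}.\tag{1}
$$

## III. Problem Formulation

We work in the setting of [1, Problem 3]. The observations are

$$
\mathbf y_k=h_k(\mathbf L)\boldsymbol\xi_k,\qquad h_k(\lambda)=\prod_{t=1}^{T_k}\bigl(1-\alpha_t^{(k)}\lambda\bigr),\qquad k=1,2,\dots,
$$

where the durations $T_k$ and the rates $\alpha_t^{(k)}$ are deterministic and unknown.

### A. Assumptions

The first two assumptions hold throughout.

**Assumption 1 (Admissible dynamics).** For all $k$ and $t$, we have $1\le T_k<\infty$ and $0<\alpha_t^{(k)}<1/\lambda_N$.

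In particular, $1=h_k(\lambda_1)>\dots>h_k(\lambda_N)>0$.

**Assumption 2 (Gaussian inputs).** The inputs $\boldsymbol\xi_k$ are independent with law $\mathrm N(\mathbf 0,\sigma^2\mathbf I)$, where $\sigma>0$.

The third is used only where stated.

**Assumption 3 (Separated responses).** There is $\tau>0$ such that $h_k(\lambda_i)\ge h_k(\lambda_{i+1})+\tau$ for all $k$ and all $i<N$.

Assumption 3 is not a new restriction. Although it is absent from the statements of [1, Theorem 4] and [2, Proposition 2], both proofs explicitly impose it, with strict inequality. Those statements are false if it is omitted, as Section V-A shows.

### B. Formal problem statement

Let $\mathbf S_M=\frac1M\sum_{k=1}^M\mathbf y_k\mathbf y_k^\top$ and $\mathbf B^{(M)}=\mathbf V^\top\mathbf S_M\mathbf V$. The task is to show that the off-diagonal entries of $\mathbf B^{(M)}$ tend to zero, and to find a sample size beyond which the event

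$$
\mathcal O_M=\bigl\{B^{(M)}_{11}>B^{(M)}_{22}>\dots>B^{(M)}_{NN}\bigr\}
$$

has probability at least $1-\delta$.

Since $\mathbf V$ is orthogonal, the variables $z_{ki}=[\mathbf V^\top\boldsymbol\xi_k]_i/\sigma$ are independent standard normals. In terms of them,

$$
B^{(M)}_{ij}=\frac{\sigma^2}{M}\sum_{k=1}^M h_k(\lambda_i)h_k(\lambda_j)\,z_{ki}z_{kj}.\tag{2}
$$

## IV. Spectral Information from Multiple Consensus Processes

We begin with the companion result on eigenvectors, [1, Theorem 3].

**Theorem 1 (Asymptotic diagonalization).** *For $i\ne j$, $M\ge1$, and $0<\epsilon\le\sqrt2$,*

$$
\mathbb P\bigl[|B^{(M)}_{ij}|\ge\sigma^2\epsilon\bigr]\le2e^{-M\epsilon^2/4}.
$$

*Consequently, $B^{(M)}_{ij}\to0$ almost surely.*

*Proof:* Put $u=\epsilon/2$, so that $u^2\le1/2$. For independent standard normals $z,z'$ and $|c|\le1$, integrating over $z'$ and using (1) gives

$$
\mathbb E\,e^{uczz'}=\mathbb E\,e^{u^2c^2z^2/2}\le(1-u^2)^{-1/2}\le(1+2u^2)^{1/2}\le e^{u^2}.
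$$

By (2), independence, and Markov's inequality, each tail has probability at most $e^{-Mu\epsilon+Mu^2}=e^{-M\epsilon^2/4}$. The Borel–Cantelli lemma gives the last claim. ∎

We now turn to the main theorem, [1, Theorem 4]. Its proof does not use Theorem 1.

**Theorem 2 (Spectral ordering).** *Under Assumption 3, for every $M\ge1$,*

$$
\mathbb P[\mathcal O_M]\ge1-(N-1)(1+2\tau^3)^{-M/2}.\tag{3}
$$

*In particular, for $0<\delta<1$, we have $\mathbb P[\mathcal O_M]\ge1-\delta$ for every*

$$
M\ge M_\delta:=\frac{2}{\tau^3}\log\frac N\delta .
$$

*Proof:* Fix $i<N$ and write $a_k=h_k(\lambda_i)$ and $b_k=h_k(\lambda_{i+1})$. By (2), the difference $B^{(M)}_{ii}-B^{(M)}_{i+1,i+1}$ is a positive multiple of

$$
D_M=\sum_{k=1}^M\bigl(a_k^2z_{ki}^2-b_k^2z_{k,i+1}^2\bigr).\tag{4}
$$

Since $a_k\ge b_k+\tau$ and $a_k,b_k\in[0,1]$, we have $a_k^2-b_k^2\ge\tau^2+2\tau b_k\ge\tau^2+2\tau a_k^2b_k^2$. Hence

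$$
(1+2\tau a_k^2)(1-2\tau b_k^2)=1+2\tau\bigl(a_k^2-b_k^2-2\tau a_k^2b_k^2\bigr)\ge1+2\tau^3.\tag{5}
$$

In particular, both factors on the left are positive, so (1) applies with $u=-\tau a_k^2$ and $u=\tau b_k^2$. Markov's inequality and independence give

$$
\mathbb P[D_M\le0]\le\mathbb E\,e^{-\tau D_M}=\prod_{k=1}^M\bigl[(1+2\tau a_k^2)(1-2\tau b_k^2)\bigr]^{-1/2}\le(1+2\tau^3)^{-M/2}.\tag{6}
$$

Summing over $i<N$ proves (3). Finally, $1+2x\ge e^x$ on $[0,1]$, so the failure probability is at most $Ne^{-M\tau^3/2}$. This is at most $\delta$ for $M\ge M_\delta$. ∎

The choice of $\tau$ in the exponent is explained by (5). The fluctuations contribute the negative term $-2\tau a_k^2b_k^2$, and the cross term $2\tau b_k$ in $(b_k+\tau)^2$ always absorbs it. The argument applies unchanged to any filters with $\tau$-separated responses in $[0,1]$, such as heat kernels.

**Remark 1 (All sample sizes at once).** The same $M_\delta$ works for all $M\ge M_\delta$ simultaneously. By (5), $X_M=e^{-\tau D_M}$ is a product of independent positive factors of mean at most one, so it is a nonnegative supermartingale. Ville's inequality [7] states that any such process satisfies $\mathbb P[\sup_{M\ge m}X_M\ge1]\le\mathbb EX_m$. Using it in place of Markov's inequality in (6) yields $\mathbb P\bigl[\bigcap_{M\ge M_\delta}\mathcal O_M\bigr]\ge1-\delta$.

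**Remark 2 (Related work [1], [2]).** The earlier proof of the ordering theorem uses three lemmas on sub-exponential variables, covering Gaussian squares, independent sums, and a tail bound with two regimes. It tracks two parameters for each diagonal entry, concentrates the entries from both sides, and separates their means. It then introduces a constant $\gamma\ge2$ to stay in the correct tail regime, arriving at

$$
M_\delta=8\gamma^2\tau^{-4}\log(2N/\delta).
$$

Lines (5) and (6) replace all of these steps, including the proofs of the lemmas. The resulting threshold is smaller by a factor of at least $16/\tau$. For Theorem 1 we claim no new idea: it is the computation in [2, Lemma 1], used directly.

**Remark 3 (Related work [4]–[6]).** Applying Markov's inequality to an exponential is the classical method of Bernstein and Chernoff [4]. Its use to compare two sums of Gaussian squares is familiar from the error analysis of square-law diversity receivers [5]. What we add is inequality (5), which lets one exponent serve every filter and gives the rate $\tau^3$. For identically distributed graph signals, Liu, Scaglione, and Wai [6, Proposition 1] control the order of sample eigenvalues by keeping each within half a spectral gap of its population value, with failure probability of order $1/M$.

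## V. Sharpness of the Ordering Guarantee

For a fixed $i<N$, the mean and variance of $D_M$ in (4) are

$$
\mu_M=\sum_{k=1}^M(a_k^2-b_k^2),\qquad s_M^2=2\sum_{k=1}^M(a_k^4+b_k^4)\le4M.
$$

Both are positive and increasing in $M$. The Berry–Esseen theorem, recalled in the Appendix, gives an absolute constant $C$ such that

$$
\bigl|\mathbb P[D_M\le0]-\Phi(-\mu_M/s_M)\bigr|\le C/s_M.\tag{7}
$$

We use (7) only for counterexamples and converse statements.

### A. The role of separation

Assumptions 1 and 2 alone do not imply that $\mathbb P[\mathcal O_M]\to1$. Take $T_k=1$ and $\alpha_1^{(k)}=1/(2k\lambda_N)$. For $i=1$, we have $a_k=1$ and $b_k\ge1-1/(2k)$. Thus $\mu_M\le1+\log M$ and $s_M^2\ge2M$, and (7) gives

$$
\mathbb P\bigl[B^{(M)}_{11}\le B^{(M)}_{22}\bigr]\to1/2.
$$

The next result identifies every case in which the conclusion of [1, Theorem 4] is true.

**Proposition 1 (Exact condition).** *Under Assumptions 1 and 2, $\mathbb P[\mathcal O_M]\to1$ if and only if $\mu_M/s_M\to\infty$ for every $i<N$.*

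*Proof:* Sufficiency follows from Chebyshev's inequality, $\mathbb P[D_M\le0]\le s_M^2/\mu_M^2$, summed over $i$.

Conversely, fix $i$ and suppose that $\mathbb P[D_M\le0]\to0$. If $s_M\to\infty$, then (7) forces $\mu_M/s_M\to\infty$. Otherwise $s_M$ is bounded, and it suffices to show that the increasing sequence $\mu_M$ is unbounded.

If it were bounded, the variables $D_M-D_1$ would have bounded second moments. Some $K$ would then satisfy $\mathbb P[D_M-D_1\le K]\ge1/2$ for all $M$. By independence,

$$
\mathbb P[D_M\le0]\ge\tfrac12\,\mathbb P[D_1\le-K].
$$

The right side does not depend on $M$ and is positive because $b_1>0$. This is a contradiction. ∎

Proposition 1 also covers the experiments in [1, Section VI-C], where the filters are i.i.d. and the rates can be arbitrarily small, so that no single $\tau$ works for all $k$. By the strong law of large numbers, $\mu_M/M$ has a positive limit for almost every sequence of filters. Since $s_M\le2\sqrt M$, the condition holds.

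### B. Optimality of the cubic rate

The rate in Theorem 2 is attained by mixing many long dynamics with a few short ones.

**Proposition 2 (Tightness).** *There is a three-node graph with the following property. For every $c>0$ and $0<\tau\le1/5$, one can choose filters satisfying Assumptions 1 and 3 so that, with $M=\lceil c\tau^{-3}\rceil$,*

$$
\lim_{\tau\to0}\mathbb P\bigl[B^{(M)}_{22}\le B^{(M)}_{33}\bigr]=\Phi(-\sqrt{2c}).
$$

*Proof:* Take $A_{12}=A_{13}=1/3$ and $A_{23}=5/6$. The vectors $(1,1,1)$, $(2,-1,-1)$, and $(0,1,-1)$ are Laplacian eigenvectors with eigenvalues $0$, $1$, and $2$.

We use two filters. The first is $f(\lambda)=1-\tau\lambda$, with responses $1$, $1-\tau$, and $1-2\tau$. For the second, let $r=\tau+2\tau^2$ and choose $T$ so large that $\alpha=1-r^{1/T}<1/2$. Set $g(\lambda)=(1-\alpha\lambda)^T$. Then $g(1)=r$, and $1-2\alpha\le(1-\alpha)^2$ gives $0<g(2)\le r^2\le2\tau^2$. Both filters therefore satisfy Assumptions 1 and 3.

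Let $h_k=f$ for $k\le m:=\lceil\tau M/2\rceil$, and $h_k=g$ otherwise. For $i=2$, as $\tau\to0$,

$$
\begin{aligned}
\mu_M&=m(2\tau-3\tau^2)+(M-m)\bigl(r^2-g(2)^2\bigr)\simeq2\tau^2M,\\
s_M^2&=2m\bigl[(1-\tau)^4+(1-2\tau)^4\bigr]+O(\tau^4M)\simeq2\tau M.
\end{aligned}
$$

Hence $s_M\to\infty$ and $\mu_M/s_M\to\sqrt{2c}$. The claim follows from (7). ∎

For fixed $\delta<1/2$, choose $c>0$ with $\Phi(-\sqrt{2c})>\delta$. Proposition 2 then shows that any threshold for $\mathcal O_M$ valid for all $\tau$-separated filters must exceed $c\tau^{-3}$ when $\tau$ is small.

Moreover, in the same limit the upper bound (6) tends to $e^{-c}$, while $\log\Phi(-\sqrt{2c})\simeq-c$ as $c\to\infty$. The leading constant in the exponent of (6) is therefore also optimal as $\tau\to0$.

## VI. Conclusions

The ordering theorem of [1] follows from the Laplace transform of the difference of two neighboring diagonal entries, evaluated at $\tau$. This argument needs no auxiliary concentration lemmas and gives the optimal dependence on the separation.

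Two questions remain: (i) whether a statistic other than the sample covariance can recover the order from fewer snapshots, and (ii) which non-Gaussian inputs admit the same rate.

## Appendix: Normal Approximation

The Berry–Esseen theorem [8] states the following. If $X_1,\dots,X_n$ are independent and centered, with finite third absolute moments and total variance $s^2>0$, then

$$
\sup_x\Bigl|\mathbb P\Bigl[\sum_\ell X_\ell\le sx\Bigr]-\Phi(x)\Bigr|\le\frac{C_0}{s^3}\sum_\ell\mathbb E|X_\ell|^3,
$$

where $C_0$ is an absolute constant.

The variable $D_M-\mu_M$ is a sum of $2M$ independent terms $c_\ell(z_\ell^2-1)$, where each $z_\ell$ is standard normal, $|c_\ell|\le1$, and $2\sum_\ell c_\ell^2=s_M^2$. With $\kappa=\mathbb E|z^2-1|^3$, their third absolute moments sum to at most $\kappa s_M^2/2$. Taking $x=-\mu_M/s_M$ gives (7) with $C=C_0\kappa/2$.
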